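\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[An Approximation Scheme for the Dubins TSP]{An Approximation Scheme for the Dubins Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a shortest curvature-constrained tour through $n$ points in the plane can be approximated to within a factor of $1+\epsilon$ in randomised time $2^{O(1/\epsilon)}n+O(n\log n)$, provided that the points are at least four turning radii apart. The order of the points and the directions at the points are optimised together. The dependence on $\epsilon$ is optimal under the Gap Exponential Time Hypothesis. Earlier polynomial-time methods guarantee only a constant factor. We also find a tour within $\delta$ turning radii of the optimal length in time $(n/\delta)^{O(\sqrt n)}$. Finally, at the price of a worse dependence on $\epsilon$, we extend the approximation scheme to all point sets of bounded density.
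\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}
Let $X$ be a set of $n\ge 3$ points in the plane. The Dubins traveling salesman problem (DTSP) asks for a shortest closed curve through $X$ that can be driven by a forward-moving vehicle with a given minimum turning radius. We take this radius as the unit of length. Thus a \emph{tour} is a closed unit-speed curve through $X$ whose unit tangent vector is $1$-Lipschitz. We write $L^*$ for the length of a shortest tour, and $L_E$ for the optimal length in the euclidean traveling salesman problem (ETSP). Except in the last section, we work in the \emph{long path case}, in which all distances between points of $X$ are at least $4$.

A tour involves a discrete choice, the sequence of the points, and a continuous choice, the heading at each point. A point together with a heading is a \emph{directed point}. Dubins \cite{Dubins} proved that any two directed points are joined by a shortest curve of type $CSC$ or $CCC$, where $C$ is an arc of a unit circle, $S$ is a segment, and pieces may have length zero. If the points are at least $4$ apart, the type may be taken to be $CSC$ \cite{Bui,Goaoc}.

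The DTSP is NP-hard \cite{Ny}. A euclidean tour can be turned into a tour at a cost of $O(1)$ per point \cite{Savla,Kim}, and constant-factor approximations are known for separated points \cite{Rathinam}. Lower bounds on $L^*$ are computed in \cite{Manyam}. For a given sequence, Goaoc, Kim and Lazard \cite{Goaoc} reduce the long path case to a family of convex programs.

Our starting point is the work of Kirszenblat, Ayala and Rubinstein \cite{KAR}. They treat a given sequence by gradient descent, and bound the gap to a local optimum by $2\pi\sqrt n\,\|\nabla L\|$, where $L$ is the length as a function of the headings. To find the sequence, they list euclidean tours by increasing length, a search which they limit by the estimate $L^*\le L_E+\pi n$. That estimate corresponds to a ratio of $1+\pi/4$. The search has no useful bound on its running time: a grid of spacing $4$ can have exponentially many sequences of euclidean length $4n<L^*$. To our knowledge, neither an approximation scheme nor a subexponential algorithm was known for the long path case.

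We prove the following.
\begin{enumerate}
\item A tour of expected length at most $(1+\epsilon)L^*$ can be found in time $2^{O(1/\epsilon)}n+O(n\log n)$ (Theorem \ref{the:main}, our main result). Time $2^{o(1/\epsilon)}n^{O(1)}$ is impossible under the Gap Exponential Time Hypothesis (Gap-ETH).
\item A tour of length at most $L^*+\delta$ can be found in time $(n/\delta)^{O(\sqrt n)}$ (Theorem \ref{the:additive}). Time $2^{o(\sqrt n)}$ is impossible under the Exponential Time Hypothesis (ETH), even for $\delta=1$.
\item An approximation scheme running in time $O(n\log n)$ for fixed $\epsilon$ exists without any separation, if each unit disk contains a bounded number of points (Theorem \ref{the:dense}).
\end{enumerate}
As a by-product, we sharpen the bound of \cite{KAR} on the optimality gap (Corollary \ref{cor:gap}). Running times count operations on real numbers, including square roots, trigonometric functions and their inverses.

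The approximation schemes for the ETSP \cite{Arora,Mitchell,KNW,MZ} do not apply directly. They reroute the tour at all scales, whereas here each rerouting may cost a constant, and $L^*$ may be only $O(n)$. We therefore reroute only at scales above $1/\epsilon$. There we use the random dissection of Arora \cite{Arora} and the sparsity-sensitive patching of Kisfaludi-Bak, Nederlof and W\k{e}grzycki \cite{KNW}. At smaller scales we keep the edges of an optimal tour. We show that they have the packing property that underlies exact algorithms for the ETSP \cite{SW,BBKK}. Rounding all headings to a common precision would put a factor $\log(1/\epsilon)$ in the exponent. We avoid this by letting the precision at a point depend on the scale at which the dissection separates it from its neighbours. As in \cite{BBKK,KNW}, connectivity is handled by the rank-based method of Bodlaender, Cygan, Kratsch and Nederlof \cite{BCKN}.

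Section \ref{sec:2} gives a formula for the length of a Dubins curve, and Section \ref{sec:3} proves the packing property. In Section \ref{sec:4} we simplify an optimal tour, and in Section \ref{sec:5} we count the ways in which the result can leave a square. Section \ref{sec:6} assembles the approximation scheme. Sections \ref{sec:7}, \ref{sec:8} and \ref{sec:9} treat additive error, the lower bounds and closer points, respectively.

\section{Computing the length of a Dubins curve}
\label{sec:2}
Let $D(x,\theta;y,\phi)$ be the length of a shortest curvature-constrained curve from the directed point $(x,\theta)$ to $(y,\phi)$. Then $L^*$ is the minimum, over all cyclic sequences and headings, of the sum of $D$ over consecutive pairs.

\begin{lemma}
\label{lem:add}
For any two directed points, $|x-y|\le D(x,\theta;y,\phi)\le |x-y|+15$.
\end{lemma}

\begin{proof}
The lower bound is clear. Consider the $CSC$ curve that turns left twice. Its segment is as long as the distance between the centres of its two circles, which is at most $|x-y|+2$. Its arcs have total length at most $4\pi$.
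\end{proof}

Define
\[
h(t)=|t|-\sin|t|,\qquad g(t)=h'(t)=\operatorname{sgn}(t)(1-\cos t),
\]
so that $|g|\le 2$ and $g'(t)=\sin|t|$. The \emph{turning} of an arc is its length, taken with a negative sign for a right turn.

\begin{proposition}
\label{pro:formula}
Let $x=(0,0)$ and $y=(d,0)$ with $d\ge4$. For real $\theta,\phi$, put
\[
F(\psi)=d\cos\psi+h(\psi-\theta)+h(\phi-\psi),\qquad
\Lambda(\theta,\phi)=\max_{|\psi|\le\pi/2}F(\psi).
\]
There is a $CSC$ curve of length $\Lambda(\theta,\phi)$ from $(x,\theta)$ to $(y,\phi)$. Conversely, the segment of any $CSC$ curve from $x$ to $y$ has a direction $\psi\in[-\pi/2,\pi/2]$. If its arcs have turnings $\alpha,\beta$, and we set $\theta=\psi-\alpha$ and $\phi=\psi+\beta$, then its length is $F(\psi)=\Lambda(\theta,\phi)$. Hence
\[
D(x,\theta;y,\phi)=\min_{i,j\in\mathbb Z}\Lambda(\theta+2\pi i,\phi+2\pi j).
\]
\end{proposition}

\begin{proof}
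Let $u=(\cos\psi,\sin\psi)$ and $u^\perp=(-\sin\psi,\cos\psi)$, and put $\alpha=\psi-\theta$ and $\beta=\phi-\psi$. The two arcs together produce the displacement
\[
w=(\sin|\alpha|+\sin|\beta|)\,u+(g(\beta)-g(\alpha))\,u^\perp .
\]
With a segment of length $\ell$, the curve ends at $y$ exactly when $w+\ell u=y-x$. The two components of this equation read $F'(\psi)=0$ and $\ell=-F''(\psi)$. So $CSC$ curves correspond to critical points of $F$ at which $\ell:=-F''(\psi)\ge0$, and the length is $\ell+|\alpha|+|\beta|=F(\psi)$.

At a critical point, $w$ and $y-x$ have the same $u^\perp$-component. Since $|w|\le4\le d$, we get $|w\cdot u|\le d|\cos\psi|$. Equality forces both arcs to have chords of length $2$, so that $w\cdot u=0$ and $\cos\psi=0$. Therefore $\ell=d\cos\psi-w\cdot u$ has the same sign as $\cos\psi$, and vanishes with it.

It remains to show that $F$ has exactly one critical point in $[-\pi/2,\pi/2]$, and that this point is the maximiser. As $F'(-\pi/2)\ge0\ge F'(\pi/2)$, any maximiser is critical. We claim that every critical point is a strict local maximum on the interval. In the interior this follows from $F''<0$. If $\pi/2$ is critical, then $d=4$, $g(\alpha)=2$ and $g(\beta)=-2$, and so $F'(\pi/2-t)=2(1-\cos t)>0$ for small $t>0$. The case of $-\pi/2$ is symmetric. Between two strict local maxima there would be a local minimum, so the critical point is unique.
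\end{proof}

Since $|g|\le2$, and maxima and minima preserve Lipschitz constants, we obtain the estimate that we need for rounding.

\begin{corollary}
\label{cor:lip}
If $|x-y|\ge4$, then $D(x,\theta;y,\phi)$ is $2$-Lipschitz in each of $\theta$ and $\phi$.
\end{corollary}

The formula also sharpens \cite[Theorem 4.4]{KAR}, although we shall not use this later. Let $\Gamma$ be a tour made of $CSC$ curves. Let $\beta_i$ and $\alpha_i$ be the turnings of the arcs entering and leaving the $i$th point. The torque of \cite{KAR}, which is minus the $i$th partial derivative of the length, is $\tau_i=g(\alpha_i)-g(\beta_i)$.

\begin{corollary}
\label{cor:gap}
If no arc of $\Gamma$ is longer than $\pi$, then
\[
|\Gamma|-|\Gamma'|\le\sqrt\pi\sum_i|\tau_i|^{3/2}\le 2\sqrt{\pi n}\,\|\tau\|
\]
for every tour $\Gamma'$ of $CSC$ curves obtained from $\Gamma$ by varying the headings and turnings continuously. If moreover $|\alpha_i+\beta_i|\le\pi$ for all $i$, then the bound holds for every tour $\Gamma'$ with the same sequence.
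\end{corollary}

\begin{proof}
We may assume that $\Gamma'$ consists of $CSC$ curves. Let $d_i$ and $\psi_i$ be the values of $d$ and $\psi$ for the $i$th curve of $\Gamma$. Evaluating the function $F$ of the $i$th curve of $\Gamma'$ at $\psi_i$, and grouping the terms by points, gives
\[
|\Gamma'|\ge\sum_i d_i\cos\psi_i+\sum_i\bigl(h(a_i)+h(b_i)\bigr),
\]
where $a_i+b_i\equiv\alpha_i+\beta_i\pmod{2\pi}$. Under a continuous variation this congruence stays an equality. So in both cases $|a_i|+|b_i|\ge|\alpha_i+\beta_i|$. The function $h$ increases with $|t|$, and for $a,b\ge0$ with $a+b=s\le2\pi$ we have
\[
h(a)+h(b)=s-2\sin\tfrac s2\cos\tfrac{a-b}2\ge2h(\tfrac s2).
\]
Using also the convexity of $h$ on $[-\pi,\pi]$, we find
\[
|\Gamma|-|\Gamma'|\le\sum_i\Bigl(h(\alpha_i)+h(\beta_i)-2h\bigl(\tfrac{\alpha_i+\beta_i}2\bigr)\Bigr)\le\frac12\sum_i|\alpha_i-\beta_i|\,|\tau_i|.
\]
Now $|\tau_i|$ is the integral of $|\sin t|\ge\frac2\pi\operatorname{dist}(t,\pi\mathbb Z)$ between $\alpha_i$ and $\beta_i$. The part of $[-\pi,\pi]$ within distance $c$ of $\pi\mathbb Z$ has measure at most $4c$, so $|\tau_i|\ge(\alpha_i-\beta_i)^2/(4\pi)$. This gives the first inequality, and $|\tau_i|\le4$ gives the second.
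\end{proof}

\section{Packing the edges of an optimal tour}
\label{sec:3}
Fix an optimal tour. Let $\theta_x$ be its heading at $x\in X$, and let $\Pi$ be the closed polygon that visits $X$ in the same order. Its length is at most $L^*$. The next lemma is known for optimal euclidean tours (see \cite{SW,BBKK}). The usual exchange argument survives the curvature constraint because its gain grows with the scale, while the loss from Lemma \ref{lem:add} does not.

\begin{lemma}
\label{lem:pack}
There is an absolute constant $A$ such that, for every $\lambda>0$, each disk of radius $\lambda$ meets at most $A$ edges of $\Pi$ of length at least $\lambda$.
\end{lemma}

\begin{proof}
We first show that a disk of radius $t\ge1$ meets at most $12$ edges of length at least $100t$. On each such directed edge $ab$, choose a point $p$ of the disk. Then $|ap|\ge50t$ or $|pb|\ge50t$. Classify the edges by which alternative holds, and by which of six sectors of angle $\pi/3$ contains their direction. Suppose that $ab$ and $a'b'$ fall in the same class. By symmetry, assume that $v=p-a$ and $v'=p'-a'$ both have length at least $50t$. Their angle is at most $\pi/3$, so
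\[
|v-v'|\le\max(|v|,|v'|)\le|v|+|v'|-50t .
\]
Since $|aa'|\le|v-v'|+2t$ and $|bb'|\le|pb|+|p'b'|+2t$, it follows that
\[
|aa'|+|bb'|\le|ab|+|a'b'|-46t.
\]
Delete from the tour the curves from $a$ to $b$ and from $a'$ to $b'$. Reverse the portion from $b$ to $a'$, and insert shortest curves from $a$ to $a'$ and from $b$ to $b'$. By Lemma \ref{lem:add}, the length falls by at least $46t-30>0$. This contradicts optimality.

If $\lambda\ge100$, cover the given disk by $O(1)$ disks of radius $\lambda/100$. If $\lambda<100$, the edges of length at least $100$ are bounded by the case $\lambda=100$. The others have both ends in a disk of radius $200$, which contains $O(1)$ points of $X$.
\end{proof}

\section{Simplifying an optimal tour}
\label{sec:4}
We first relax the notion of a tour, so that corners are allowed at a price. A point $x$ with heading $\theta$ has two \emph{ports}, $(x,\theta)$ and $(x,\theta+\pi)$, which we regard as the two directions of leaving $x$. For ports $P=(x,\theta)$ and $P'=(y,\phi)$, put $\tilde D(P,P')=D(x,\theta;y,\phi+\pi)$. Reversing curves shows that $\tilde D$ is symmetric.

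A \emph{sketch} is a connected multigraph in which all degrees are even, and whose vertices and edges are of the following kinds.
\begin{itemize}
\item The \emph{sites} are the points of $X$. Each has a heading and exactly two edges, one attached at each port.
\item A \emph{link} has exactly two edges, attached at ports $P$ and $P'$ of different sites. Each edge costs $\frac12\tilde D(P,P')$. The name of the link is $\{P,P'\}$.
\item A \emph{junction} has a location in the plane, which it may share with other junctions. An edge between junctions costs its euclidean length. An edge between a junction and a site costs its euclidean length plus $8$.
\end{itemize}

\begin{lemma}
\label{lem:sketch}
A sketch can be converted in linear time into a tour whose length is at most the cost of the sketch.
\end{lemma}

\begin{proof}
An Euler circuit visits each site once. Direct each site along the port by which the circuit leaves it, and join consecutive sites $x,y$ by a shortest curve. If the circuit passes from $x$ to $y$ through a link, it pays exactly the length of this curve. Otherwise it pays at least $|x-y|+16$, which suffices by Lemma \ref{lem:add}.
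\end{proof}

Next we set up the dissection. Let $r\ge2$ be a power of two, which will be of order $1/\epsilon$. Translate $X$ into $(0,M)^2$ so that no site has an integer coordinate. Here $M\ge r$ is a power of two with $M=O(r+\operatorname{diam}X)=O(r+L^*)$. Choose $a\in\{0,\dots,M-1\}$ uniformly at random.

The square $[-a,2M-a]^2$ is a \emph{cell}. A cell that contains a site and has side greater than $r$ is split into four equal cells, and a side shared by two of these four is a \emph{wall}. A cell that is not split is a \emph{room}. Thus a room is either empty, or is occupied and has side $r$.

The cells form a tree, which we extend to a tree $\mathcal T$. Each occupied room receives two children. One is a formal node called its \emph{frame}. The other is a copy of the room, called a \emph{block}. A block of side greater than $1$ has its four quarters as children, and these are also blocks. The leaves of $\mathcal T$ are the empty rooms, the frames and the unit blocks. A unit block contains at most one site.

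A sketch $G$ is \emph{distributed} if it is written as a union of edge-disjoint subgraphs $G_v$, one for each leaf $v$. For any other node $v$, let $G_v$ be the union over the leaves below $v$. Fix a site $x_1$. The \emph{interface} $B_v$ consists of the vertices of $G_v$ that also occur at a leaf not below $v$, together with $x_1$ if it lies in $G_v$. Finally, put
\[
k_\sigma=2(r/\sigma)^2\qquad(\sigma=1,2,4,\dots,r).
\]

\begin{theorem}
\label{the:structure}
For each $a$, the construction below gives a distributed sketch $G$ with the following properties. Its expected cost is at most $(1+O(1/r))L^*$.
\begin{enumerate}
\item If $v$ is a unit block, then $G_v$ consists of the site in $v$, if any, with its two edges and their ends. The heading is a multiple of $2\pi/k_1$.
\item If $v$ is an empty room or a frame, then $G_v$ has vertex set $B_v$, consisting of junctions. It has no loops and at most two edges between any two vertices.
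\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{crossing} is an intersection of $\Pi$ with a horizontal or vertical line of integer coordinate. To locate the crossings, we draw $\Pi$ with its vertices displaced slightly, so that the crossings are distinct and none has two rational coordinates. The effect on lengths is arbitrarily small, and we ignore it. The number $J$ of crossings satisfies
\begin{equation}
\label{eq:J}
J\le\sqrt2\,L^*+2n=O(L^*).
\end{equation}
The \emph{rank} of a line with integer coordinate $c\in(0,M)$ is the largest power of two dividing $c+a$. For a power of two $\sigma$, the rank is at least $\sigma$ with probability at most $1/\sigma$. A wall on a line of rank $\sigma$ has length $\sigma\ge r$. So the number $N$ of crossings on walls has expectation at most $J/r$.

\emph{Step 1: rounding the headings.} For a site $x$, let $\sigma(x)$ be the side of the largest block that contains $x$ but not both of its neighbours in $\Pi$. Round $\theta_x$ to the nearest multiple of $2\pi/k_{\sigma(x)}$. By Corollary \ref{cor:lip}, this costs at most $4\pi/k_{\sigma(x)}=2\pi(\sigma(x)/r)^2$. If $\sigma(x)=\sigma$, then an edge at $x$ crosses a line of rank at least $\sigma$. The expected number of such sites is at most $2J/\sigma$. The expected cost of this step is therefore at most
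\[
\sum_{\sigma=1,2,4,\dots,r}\frac{2J}{\sigma}\cdot\frac{2\pi\sigma^2}{r^2}\le\frac{8\pi J}{r}.
\]

\emph{Step 2: cutting at the walls.} Replace each edge of $\Pi$ whose ends lie in one room by a link between the appropriate ports. Cut every other edge into straight pieces at its crossings with walls. At such a crossing $z$, the two pieces end at separate junctions $z^+$ and $z^-$, one for each side of the wall. Each piece belongs to the room that it traverses. This step costs at most $16N$.

\emph{Step 3: patching.} This step and its analysis follow \cite{KNW}, except for the choice of $q_1$. Let $W$ be a wall of length $\sigma=2^jr$ that has a crossing. Divide its crossings into \emph{clusters} by breaking at each gap longer than $\sigma/r$. The number $m$ of clusters is at most $r$. Divide $W$ into $q_m$ equal parts, where
\[
q_1=r(j+1)^2,\qquad q_m=\lceil r^2/m\rceil\quad(2\le m\le r).
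\]
For each cluster, place a junction, called a \emph{portal}, at the division point nearest to its first crossing. The ends of $W$ count as division points. Let $I$ be the smallest interval containing the cluster and its portal. Since $q_m\ge r$, these intervals are disjoint.

For each side $\pm$ of $W$, lay a path along $I$. Its vertices, in their order along $I$, are the portal, the junctions $z^\pm$ of the cluster, and new junctions called \emph{posts}. There is a post at each corner of a room on that side which lies in the interior of $I$ and is not the location of the portal. Each edge of the path runs along one room on that side, and belongs to that room. A portal is named by its wall and location, and a post by its wall, side and location.

The two paths share only the portal, and their union $H$ is a tree. An even number of ends of pieces are attached to $H$, so an even number of its vertices have odd total degree. Pair these vertices, and double each edge of $H$ that lies on an odd number of the paths joining the pairs. The cost for this cluster is at most $4|I|$. Once all clusters are treated, the graph is connected and all degrees are even.

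The intervals on $W$ have total length at most the sum of the gaps within clusters, plus $m\sigma/(2q_m)$. Suppose that $m\ge2$, and let $\gamma_1,\dots,\gamma_{m-1}$ be the gaps between clusters. The Cauchy--Schwarz inequality gives $(m-1)^2\le\sigma\sum_i1/\gamma_i$, so
\[
\frac{m\sigma}{2q_m}\le\frac{2(m-1)^2\sigma}{r^2}\le2\Bigl(\frac\sigma r\Bigr)^2\sum_i\frac1{\gamma_i}.
\]
For a crossing $z$, let $\gamma=\gamma(z)$ be the distance to the preceding crossing on the same line, or $\infty$ if there is none. This does not depend on $a$. For every $m$, we conclude that $\sum|I|\le\sum_{z\in W}c_\sigma(z)$, where
\[
c_\sigma(z)=2\min\Bigl\{\gamma,\frac{(\sigma/r)^2}{\gamma}\Bigr\}+\frac{\sigma}{r(j+1)^2}.
\]
The expected charge to $z$ is at most
\[
\sum_{\sigma=r,2r,4r,\dots}\frac{c_\sigma(z)}{\sigma}=\frac1r\sum_{j\ge0}\Bigl(2\min\Bigl\{\frac\gamma{2^j},\frac{2^j}\gamma\Bigr\}+\frac1{(j+1)^2}\Bigr)\le\frac{10}r .
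\]
Hence this step has expected cost at most $40J/r$.

\emph{Step 4: distributing the edges.} All edges at a junction $z^\pm$ belong to one room, and there are at most five of them. Give each occupied room its own $4r$ junctions, called \emph{pegs}, at the lattice points of its boundary. Identify each $z^\pm$ of that room with the nearest peg, and omit unused pegs. We still have a sketch, and the cost rises by at most $5N$. Assign each edge at a site to the unit block of that site. Its other end is a link or a peg. Assign every other edge to its room if the room is empty, and to the frame of its room otherwise. For a leaf $v$, let $G_v$ consist of the edges assigned to $v$ and their ends.

\emph{Step 5: taking shortcuts.} Fix an Euler circuit. For each empty room or frame $v$, delete the vertices of $G_v$ outside $B_v$. Each maximal run of such vertices on the circuit lies between two vertices of $B_v$, and we replace it by one edge of $G_v$. Then delete loops, and delete two parallel edges of $G_v$ whenever there are at least three. All vertices of $B_v$ are kept in $G_v$. The result is a sketch of no greater cost with the same interfaces, and it satisfies (1) and (2).

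The total expected increase is $O(J/r)$, which is $O(L^*/r)$ by \eqref{eq:J}.
\end{proof}

\section{Counting the interfaces}
\label{sec:5}
The sketch just constructed depends on the unknown optimal tour. We now show that each of its interfaces belongs to a short list that does not. Say that a cell of side $2^jr$ has \emph{height} $j$, and that frames and blocks have height $0$.

\begin{proposition}
\label{pro:count}
For each node $v$ of height $j$, one can compute from $X$, $r$ and $\mathcal T$ a list $\mathcal B_v$ that contains $B_v$. Its members have size $O(r)$. Its length and the time to compute it are $2^{O(r)}(j+1)^{O(1)}$.
\end{proposition}

\begin{proof}
We use two standard estimates. A set of size at most $K$ has at most $(eK/t)^t$ subsets of size at most $t\le K$, and $(r/t)^t\le e^r$. We put $x_1$ in every member of $\mathcal B_v$ if its unit block is below or equal to $v$, and in none otherwise.

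\emph{Cells.} Let $v$ be a cell $Q$. Sites, links and pegs each occur in a single room, so only portals and posts need to be considered. Suppose that a portal or post of a wall $W$ lies in $B_v$. The rooms in which it occurs border $W$, and lie in the two cells that $W$ separates. As $Q$ contains some but not all of these rooms, it lies in one of those two cells and has a side in $W$. So at most four walls are relevant.

A post occurs on only one side of its wall, so a post in $B_v$ lies at a corner of $Q$. This leaves at most eight candidates. If $W$ has $m\ge2$ clusters, then its portals in $B_v$ are at most $m$ among $q_m+1\le3r^2/m$ points. The number of possibilities is at most
\[
\sum_{m=2}^r(3er^2/m^2)^m=2^{O(r)}.
\]
If $W$ has one cluster and length $2^{i}r$, where $i\ge j$, then the number of division points on the side of $Q$ is at most $1+r2^{j-i}(i+1)^2=O(r(j+1)^2)$. In all there are $2^{O(r)}(j+1)^8$ possibilities.

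\emph{Frames.} The interface of a frame consists of some pegs of its room, together with the portals and posts in the interface of that room. This gives $2^{O(r)}$ possibilities.

\emph{Blocks.} Let $v$ be a block $Q$ of side $\sigma$. There are $2^{4r}$ choices for the pegs in $B_v$. The links in $B_v$ come from the edges of $\Pi$ that lie in the room and have exactly one end in $Q$. As in \cite{BBKK}, we group these edges by length.

Let $\lambda$ be a power of two with $1\le\lambda<\sigma$. The boundary of $Q$ is covered by $4\sigma/\lambda$ disks of radius $\lambda$. By Lemma \ref{lem:pack}, at most $4A\sigma/\lambda$ of our edges have length in $[\lambda,2\lambda)$. Because the sites are separated, there are $O(\sigma\lambda)$ candidates for the inner end of such an edge, and then $O(\lambda^2)$ for the outer end. So this class can be chosen in $(2\lambda)^{O(\sigma/\lambda)}$ ways. The product over $\lambda$ is $2^{O(\sigma)}$, since $\sum\log(2\lambda)/\lambda$ converges over the powers of two. At most $4A$ of our edges have length at least $\sigma$, and each is one of $O(r^4)$ pairs of sites in the room. Altogether there are $O(\sigma)$ edges, which can be chosen in $2^{O(\sigma)}r^{O(1)}$ ways.

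It remains to choose the ports. If $xy$ is one of these edges, then $x$ and $y$ lie in different blocks of side $\sigma$. Hence $\sigma(x),\sigma(y)\ge\sigma$, and $k_{\sigma(x)}$ and $k_{\sigma(y)}$ divide the even number $k_\sigma$. So the angles of both ports are multiples of $2\pi/k_\sigma$. The number of choices for all the ports is
\[
k_\sigma^{O(\sigma)}=(2r/\sigma)^{O(\sigma)}=2^{O(r)}.
\]
In each case the count also describes how to generate the list.
\end{proof}

\begin{remark}
The last display explains Step 1. Many edges leave a large block, so we can afford few headings for each. But few sites are separated from a neighbour by a large block, so coarse headings at these sites cost little.
\end{remark}

\section{The approximation scheme}
\label{sec:6}
Two partitions of a nonempty set $B$ \emph{connect} $B$ if their finest common coarsening has one part. We borrow the following result \cite[Theorem 3.7]{BCKN}. Its algorithm only compares weights, so they may be real.

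\begin{lemma}
\label{lem:rank}
Let $\mathcal A$ be a list of weighted partitions of $B$. In time polynomial in $|\mathcal A|$ and $2^{|B|}$, one can select a sublist $\mathcal A'$ of length at most $2^{|B|}$ with the following property. Whenever $p\in\mathcal A$ and a partition $q$ connect $B$, some $p'\in\mathcal A'$ of no greater weight and $q$ also connect $B$.
\end{lemma}

A \emph{fragment} is a graph with a set $B$ of \emph{terminals} that meets every component and contains the set $T$ of vertices of odd degree. Its components partition $B$. To \emph{reduce} a list of fragments is to apply Lemma \ref{lem:rank} separately for each pair $(B,T)$, with costs as weights. If $B$ is empty, then so is the fragment, and we keep one copy.

Working upward in $\mathcal T$, we store at each node $v$ a reduced list of fragments whose terminal sets belong to $\mathcal B_v$.
\begin{enumerate}
\item At a unit block without a site, store the empty graph. At a unit block with a site, try every heading that is a multiple of $2\pi/k_1$. Join each port $P$ in every way to a peg of the room or to a link $\{P,P'\}$, where $P'$ is a port of another site of the room whose angle is a multiple of $2\pi/k_1$. Keep each such graph with each $B\in\mathcal B_v$ that makes it a fragment, and reduce.
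\item At an empty room or a frame, start from the edgeless graph on each $B\in\mathcal B_v$. For each pair of vertices of $B$ in turn, extend every current fragment by zero, one or two edges between the pair, and reduce.
\item At any other node, choose a stored fragment from each child in every way. Form their disjoint union, and identify terminals with the same name. Keep the result with each $B\in\mathcal B_v$ that consists of former terminals and makes it a fragment. Then reduce.
\end{enumerate}
At the root the only terminal is $x_1$. We take the cheapest fragment there and apply Lemma \ref{lem:sketch}.

\begin{proposition}
\label{pro:dp}
This algorithm returns a tour of expected length at most $(1+O(1/r))L^*$. It takes time $2^{O(r)}L^*+O(n\log M)$.
\end{proposition}

\begin{proof}
A fragment at the root is connected, has even degrees, and contains every site once. A link $\{P,P'\}$ can receive one edge from the unit block of $P$, one from that of $P'$, and no others. As its degree is even, it has both. So the fragment is a sketch.

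Let $G$ be the sketch of Theorem \ref{the:structure}. We modify $G$ as the nodes are processed, so that after $v$ is processed its part $G_v$ is a fragment stored at $v$, with terminal set $B_v$. The graph will stay connected with even degrees, and its cost will not rise.

Consider a node $v$ of the first or third kind. The current $G_v$ is a fragment with terminal set $B_v$. Indeed, its other vertices have all their edges in $G_v$, and a component missing $B_v$ would be a component of $G$ missing $x_1$. Moreover, $G_v$ is generated by the algorithm. At a unit block this follows from the construction of $G$ and Proposition \ref{pro:count}. At a node of the third kind it follows from that proposition and induction, because a vertex shared by two children is a terminal of both, and each vertex of $B_v$ is a terminal of some child.

If $B_v$ is empty, there is nothing to do. Otherwise, connectivity through the edges outside $G_v$ defines a partition $q$ of $B_v$. Lemma \ref{lem:rank} provides a stored fragment of no greater cost, with the same terminals and odd vertices, whose partition together with $q$ connects $B_v$. We substitute it for $G_v$, gluing along $B_v$. At a node of the second kind, property (2) of Theorem \ref{the:structure} allows the same substitution after each pair of vertices. At the end, the root holds a fragment that costs no more than the original $G$.

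We store a fragment by its cost, its sets $B$ and $T$, its partition, and pointers to its constituents. A node of height $j$ then takes time $2^{O(r)}(j+1)^{O(1)}$. A curve of length $L^*$ meets $O(1+L^*/\sigma)$ squares of a grid of side $\sigma$, and every cell has side at most $2M=O(r+L^*)$. So there are $O((1+L^*/r)2^{-j})$ cells of height $j$. Each room has $O(r^2)$ descendants. Since $\sum_j2^{-j}(j+1)^{O(1)}$ converges, the total time is $2^{O(r)}L^*$. Translating the sites and locating them in $\mathcal T$ by bisection takes a further $O(n\log M)$.
\end{proof}

\begin{theorem}
\label{the:main}
Let $0<\epsilon\le1$. In the long path case, a tour of expected length at most $(1+\epsilon)L^*$ can be computed in time
\[
2^{O(1/\epsilon)}n+O(n\log n).
\]
A tour of length at most $(1+\epsilon)L^*$ can be computed deterministically in time $2^{O(1/\epsilon)}n^2\log n$.
\end{theorem}

\begin{proof}
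Compute the length $w$ of a euclidean minimum spanning tree in time $O(n\log n)$, and put $\mu=w/(nr)$. By Lemma \ref{lem:add},
\[
w\le L_E\le L^*\le L_E+15n\le2w+15n .
\]
If $\mu\le4$, then $L^*=O(nr)$, and we apply Proposition \ref{pro:dp} directly.

Suppose that $\mu>4$. Take a site as the origin, and move each site to the nearest point of $\mu\mathbb Z^2$, found by bisection in time $O(\log(nr))$. Merge coincident points, and scale by $4/\mu$. The new set is an instance of the long path case, and its optimal length is at most
\[
(4/\mu)(L_E+2n\mu)+15n=O(nr).
\]
Apply Proposition \ref{pro:dp} to it, or take its only cyclic order if it has fewer than three points. Visit $X$ in the resulting order, with merged sites consecutive and with arbitrary headings. As $15n\le4n\mu$, the expected length is at most
\[
(1+O(1/r))(L_E+6n\mu)+6n\mu .
\]
This is at most $(1+O(1/r))L^*$, since $n\mu\le L^*/r$.

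In both cases the time is $2^{O(r)}n+O(n\log n)$, and a sufficiently large $r=\Theta(1/\epsilon)$ proves the first claim. For the second, try all $M=O(nr)$ values of $a$ and keep the best tour.
\end{proof}

\section{The branching procedure}
\label{sec:7}
The bounding procedure of \cite{KAR} aims at the optimum itself, up to a numerical tolerance. Lemma \ref{lem:pack} lets us reach the same goal in subexponential time. The separator argument below is a standard one; see \cite{SW,HP}.

\begin{lemma}
\label{lem:sep}
Let $S\subseteq X$ have $\nu>10$ points. Some axis-parallel square contains between $\nu/10$ and $9\nu/10$ points of $S$, and separates the ends of only $O(\sqrt\nu)$ of the edges of $\Pi$ that have both ends in $S$.
\end{lemma}

\begin{proof}
Take a smallest closed axis-parallel square containing at least $\nu/10$ points of $S$. Let $R>0$ be half its side, and let $Q_t$ be the concentric square of side $2t$. The square $Q_{2R}$ is the union of nine squares smaller than $Q_R$, so it contains at most $9\nu/10$ points of $S$.

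Choose $t\in[R,2R]$ uniformly. The ends of an edge of length $\lambda$ are separated by $Q_t$ with probability at most $\lambda/R$, and only if the edge meets $Q_{2R}$. At most $\nu$ edges have both ends in $S$, so those shorter than $R/\sqrt\nu$ contribute at most $\sqrt\nu$ in expectation. Let $\lambda=2^iR/\sqrt\nu\le R$ with $i\ge0$. By Lemma \ref{lem:pack}, only $O(R^2/\lambda^2)$ edges with length in $[\lambda,2\lambda)$ meet $Q_{2R}$. They contribute $O(R/\lambda)=O(2^{-i}\sqrt\nu)$. Edges of length at least $R$ contribute $O(1)$. The sum is $O(\sqrt\nu)$.
\end{proof}

\begin{theorem}
\label{the:additive}
Let $0<\delta\le1$. In the long path case, a tour of length at most $L^*+\delta$ can be computed deterministically in time $(n/\delta)^{O(\sqrt n)}$ and polynomial space.
\end{theorem}

\begin{proof}
Let $k=\lceil4\pi n/\delta\rceil$, and allow only headings that are multiples of $2\pi/k$. By Corollary \ref{cor:lip}, rounding the headings of the optimal tour gives a tour $\Gamma$ of length at most $L^*+\delta$, with the same polygon $\Pi$.

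A subproblem consists of a set $S\subseteq X$ and at most $|S|$ pairs of directed points. A solution arranges all the points of $S$ into disjoint sequences of directed points, one for each pair, with that pair as its first and last members. A sequence may have a single member. The cost is the sum of $D$ over all steps of the sequences. After trying all $(nk)^2$ possibilities for one step of the tour, we are left with a subproblem with $S=X$ and one pair.

If $\nu=|S|\le10$, try all solutions. Otherwise, try all $O(\nu^4)$ ways in which an axis-parallel rectangle splits $S$ into two parts of size at most $9\nu/10$. For each split, try all ways to specify, for every sequence, the ordered list of its steps between the two parts. We allow $O(\sqrt\nu)$ such steps in total, as in Lemma \ref{lem:sep}. A step is given by two directed points and the index of its sequence, so there are $(nk)^{O(\sqrt\nu)}$ choices.

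Removing the specified steps breaks the sequences into stretches with known first and last members. Reject the choice if a stretch has its ends in different parts, or if a part has more stretches than points. Otherwise we have a subproblem on each part. Solve both recursively, join the answers if both exist, and return the cheapest result.

Every answer is a valid solution. Suppose that a subproblem has a solution made of stretches of $\Gamma$. By Lemma \ref{lem:sep}, one of our choices splits it into two such solutions. By induction, the answer costs no more. So the final tour is no longer than $\Gamma$. The size of $S$ shrinks by a factor of $9/10$ at each level, and hence the time is $(nk)^{O(\sum_i\sqrt{(9/10)^in})}=(n/\delta)^{O(\sqrt n)}$. Only the current branch and the best answers along it need to be stored.
\end{proof}

\section{Bounding the running time from below}
\label{sec:8}
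Known lower bounds for the ETSP transfer to the long path case by scaling.

\begin{proposition}
Consider the long path case. Under Gap-ETH, no algorithm finds a tour of length at most $(1+\epsilon)L^*$ in time $2^{o(1/\epsilon)}n^{O(1)}$. Under ETH, no algorithm finds a tour of length at most $L^*+1$ in time $2^{o(\sqrt n)}$.
\end{proposition}

\begin{proof}
The first statement holds for the planar ETSP \cite[Theorem 1.1]{KNW}. Given $\epsilon\le1$, scale a euclidean instance so that all distances are at least $15/\epsilon$. Then $L^*\le L_E+15n\le(1+\epsilon)L_E$. So a tour of length at most $(1+\epsilon)L^*$ yields a polygon of length at most $(1+3\epsilon)L_E$.

Under ETH, one cannot decide in time $2^{o(\sqrt n)}$ whether the unit-distance graph on $n$ points of $\mathbb Z^2$ has a Hamiltonian cycle \cite{BBKMZ}. Scale such a set by $100n$. If there is a Hamiltonian cycle, then $L^*\le100n^2+15n$. If there is none, then $L^*\ge100n(n-1+\sqrt2)>100n^2+41n$.
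\end{proof}

\section{A generalisation to closer points}
\label{sec:9}
For points closer than $4$, the function $D$ can be discontinuous in the headings, so we may no longer round them. Instead, we solve the problem inside each room algebraically. We use the following fact \cite[Chapter 13]{BPR}. Given $O(t)$ polynomial equations and inequalities of bounded degree in $O(t)$ real unknowns, one can decide whether they have a solution, and find one if so, in $(2t)^{O(t)}$ arithmetic operations. The solution is represented by real numbers algebraic over the coefficients. The headings in the next theorem are returned in this form.

\begin{theorem}
\label{the:dense}
Fix $\kappa\ge1$, and suppose only that no disk of radius $1$ contains more than $\kappa$ points of $X$. For $0<\epsilon\le1$, a tour of expected length at most $(1+\epsilon)L^*$ can be computed in time
\[
2^{O(\epsilon^{-2}\log(2/\epsilon))}\,n+O(n\log n),
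\]
where the constants depend on $\kappa$.
\end{theorem}

\begin{proof}
We have $L^*\ge2\pi$, and an optimal tour is covered by $\lceil L^*\rceil$ unit disks. So $n\le2\kappa L^*$, and \eqref{eq:J} still holds. The case $\mu>4$ in the proof of Theorem \ref{the:main} does not use the separation of $X$. We may therefore assume that $L^*=O(nr)$.

Make each block of side $r$ a leaf of $\mathcal T$, assign to it the edges at all of its sites, and omit Step 1. Steps 2 to 5, and the lists for cells and frames, use the separation only through \eqref{eq:J}. The interface of a block is now a set of pegs, possibly with $x_1$. Its graph consists of \emph{chains}, in which sites and links alternate, with a peg at each end. If all of $X$ lies in one room, there is instead a single closed chain.

A room has $O(r^2)$ sites, so there are $2^{O(r^2\log r)}$ ways to arrange them in chains and choose the pegs. We try them all. The cost of an edge at a peg does not depend on any heading. It therefore suffices to find, for a given chain of $t$ sites, headings and an upper bound on the cost of their links that is within $t/r$ of the minimum. Using these on every chain adds at most $n/r=O(L^*/r)$ to the cost of the sketch, and the proof of Proposition \ref{pro:dp} goes through.

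By Dubins' theorem and Lemma \ref{lem:add}, a shortest curve between two directed sites of a room can be cut into twelve pieces. Each is a segment of length at most $2r+15$ or an arc of length at most $\pi/2$. For each piece along the chain, guess whether it is straight, left or right. Guess also an upper bound $\ell$ on its length that is a multiple of $1/(12r)$, with $\ell\le2r+15$ for a segment and $\ell<\pi$ for an arc. There are $r^{O(t)}$ guesses.

Take as unknowns the ends $p,p'$ and unit tangents $u,u'$ of the pieces. Consecutive pieces must agree at their common end, and the curves must start and finish at the prescribed sites. A segment of length at most $\ell$ is described by
\[
u'=u,\qquad p'=p+su,\qquad 0\le s\le\ell,
\]
with one more unknown $s$. A left arc of length at most $\ell$ is described by
\[
p+u^\perp=p'+(u')^\perp,\qquad u^\perp\cdot u'\ge0,\qquad u\cdot u'\ge\cos\ell,
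\]
and a right arc by the mirror image of these conditions. This is a system of $O(t)$ constraints of degree at most two in $O(t)$ unknowns.

Among the solvable guesses, take one that minimises the sum of the bounds $\ell$, and use the headings of a solution. The sum bounds the cost of the links from above. It exceeds the minimum by at most $t/r$, since rounding up the lengths of the at most $12t$ pieces of an optimal chain gives a solvable guess. As $t=O(r^2)$, each occupied room takes time $2^{O(r^2\log r)}$. Taking $r=\Theta(1/\epsilon)$ completes the proof.
\end{proof}

\end{document}
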